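# Recycling History Without a Choice Model: Minimax Regret for Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for contextual dueling bandits usually assume that the user's answers follow a fixed link function of the utility difference. We drop this assumption. Utilities are linear in $d$ dimensions and context sets are adversarial. The user is only required to choose an item that is better by $\Delta$ with probability at least $1/2+\Omega(\min\{1,\Delta/\sigma\})$. For every $\sigma\ge0$ and $d=\Omega(\log T)$, we determine the minimax regret of learning from the user's consumption history, up to factors polynomial in $d$ and $\log T$. If each question must involve the item just recommended, the regret is $(\sigma T)^{2/3}+T^{1/3}$. If any two consumed items may be compared, it falls to $\sigma\sqrt T+T^{1/3}$. In the second case, a polynomial-time algorithm that does not know $\sigma$ attains the leading term $\tilde O(\sigma d\sqrt T)$, which is optimal even when the link is known. The algorithm never estimates a choice probability. It tests whether a predicted ranking of the history is sorted correctly.

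## 1 Introduction

A user who cannot give a meaningful rating can often still say which of two items was better. This is the main reason to build recommender systems on comparisons. Yet standard algorithms for contextual dueling bandits (CDBs) use much more than the direction of a preference. They assume that the probability of each answer is a known function of the utility difference, and they invert this function to recover numerical utilities. Their guarantees do not cover a user who is more decisive within one genre than across genres, or more attentive on some days than on others.

Sankagiri, Etesami, Fatemi and Grossglauser [1] proposed comparing each new recommendation with an item consumed earlier, whose regret has already been paid. They proved $O(\sqrt T)$ regret for a known link and diverse i.i.d. contexts. They suggested that such recycling can outperform duels between two fresh items, and they left more realistic user behaviour as an open direction. We show that these two questions are connected: full use of the history makes the choice model unnecessary.

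**Model Contribution.** We assume only a lower bound, with a noise scale $\sigma$, on the probability of a correct answer. We study the *concurrent* protocol [2, 3], the *history-constrained* protocol of [1], and a *retrospective* protocol that permits a question about any two consumed items. Each allows one question per round. For $d=\Omega(\log T)$, we obtain the following rates, capped at $T$ and up to factors polynomial in $d$ and $\log T$.

| Protocol | Items compared | Minimax regret |
|---|---|---|
| Concurrent | two new items | at least $(\sigma T)^{2/3}+\sqrt T$ |
| History-constrained | the new item and a past item | $(\sigma T)^{2/3}+T^{1/3}$ |
| Retrospective | any two consumed items | $\sigma\sqrt T+T^{1/3}$ |

Recycling one item therefore improves the exponent for decisive users, from at least $1/2$ to $1/3$. Recycling both also improves it for noisy users, from $2/3$ to $1/2$.

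**Algorithmic Contribution.** Our algorithm, `AUDIT`, predicts a ranking of all items and usually recommends the top one. We show that any regret of this greedy choice forces inversions within a list of $\tilde O(d)$ items from the same context set. These inversions cannot be checked directly, because only one item per set is consumed. However, items sampled from different rounds also form inversions, and a sortedness test finds them. Each discovery removes a constant fraction of the remaining parameter space.

**Related Work.** Concurrent CDBs with a known link were studied in [2, 3]. For the Bradley–Terry link, recent work removes the exponential dependence on the utility range from the leading term [4, 5, 6]. Link-free noise conditions like ours appear in derivative-free optimization [7] and contextual search [8], where the learner chooses the query point or threshold freely. They also appear in active classification with comparisons [9].

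The closest technique is that of Cohen-Addad et al. [11], who build on inference dimension [10]. They optimize a linear function over a fixed set from noiseless comparisons, by checking a sorted certificate and cutting when it fails. Our staircase is a quantitative version of their certificate. We add a square-root bound on its error, which gives the optimal dependence on $d$, and a way to check certificates whose items cannot all be consumed. We also borrow multiscale sortedness testing [12], inverse-gap sampling [13], and Levin's idea of running tests of all lengths in parallel [14]. Two of our lower bounds adapt the apple tasting argument [15].

## 2 Model and Algorithm

**Basic Setup.** The utility of an item $x$ is $u(x)=\langle x,\theta^*\rangle$, where $\theta^*\in\mathbb R^d$ is unknown and $\|\theta^*\|_2\le1$. In round $t$, the platform receives a finite nonempty subset $\mathcal X_t$ of the unit ball, which may depend on the entire past. It recommends $x_t\in\mathcal X_t$. With $x_t^*$ a best item of $\mathcal X_t$, the regret is
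$$R_T=\sum_{t\le T}\big(u(x_t^*)-u(x_t)\big).$$

After recommending, the platform may ask one question. In the history-constrained protocol, it compares $x_t$ with one of $x_1,\dots,x_{t-1}$. In the retrospective protocol, it compares any two of $x_1,\dots,x_t$. In the concurrent protocol, it instead recommends two items of $\mathcal X_t$, compares them, and pays their average regret.

**Definition 1 (Reliable user).** Let $\phi(\Delta)=\frac15\min\{1,\Delta/\sigma\}$ for $\Delta>0$, with $\phi\equiv\frac15$ if $\sigma=0$. The user is *$\sigma$-reliable* if, whenever asked about $a,b$ with $u(a)>u(b)$,
$$\mathbb P(\text{the user chooses }a\mid\text{everything so far})\ge\tfrac12+\phi\big(u(a)-u(b)\big).$$

Subject to this bound, the probability may depend arbitrarily on the pair, the time and the past. Ties may be answered arbitrarily. Bradley–Terry and Thurstone users with noise scale $\sigma$ are $\sigma$-reliable, and a user who never errs is $0$-reliable. We often use $1/\phi(\Delta)\le5(1+\sigma/\Delta)$.

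Fix $\delta\in(0,1)$ and $T\ge\max\{2,d\}$. The symbols $\lesssim$ and $\tilde O$ hide absolute constants and powers of $\log(T/\delta)$. For a large absolute constant $C_0$, set
$$L=20d,\qquad \eta=\frac1{8LT},\qquad k=\lceil C_0d\log T\rceil,\qquad \lambda=C_0\log\frac T\delta,\qquad T_0=\lceil T/d\rceil,$$
and let $H=2(1+\ln T)$. A list $z_1,\dots,z_m$ *covers* a vector $v$ if
$$v^\top\Big(\eta^2I+\sum_jz_jz_j^\top\Big)^{-1}v\le1.$$

**Algorithm.** `AUDIT` has parameters $w,p\in(0,1]$ with $pwT\ge d$, and an integer $M\ge1$. It maintains a convex body $K$, initially the ball of radius $2$, and works in epochs.

Each epoch begins by choosing an approximate centroid $\hat\theta\in K$. This means that for every $z$, the number $\langle z,\hat\theta\rangle$ is within a tenth of a standard deviation of the mean of $\langle z,\theta\rangle$, for $\theta$ uniform on $K$. We call $\hat u(x)=\langle x,\hat\theta\rangle\in[-2,2]$ the *score* of $x$. The epoch uses three structures.

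- A *ladder* divides the score axis into cells $[iw,(i+1)w)$. It stores at most one consumed item per cell, called a *rung*. Let $\rho(x)$ be the rung in the cell of $\hat u(x)$. The ladder also stores pairs $(x,\rho(x))$, called *links*. An item $x$ is *familiar* to the ladder if $\rho(x)$ exists and the differences of the links cover $x-\rho(x)$.
- The *staircase* of $\mathcal X_t$ is built by scanning its items in nonincreasing order of score. It starts with the first item, $y_1=g_t$, which is the greedy choice. Given $y_1,\dots,y_m$, the next item $x$ is appended unless $y_2-y_1,\dots,y_m-y_{m-1}$ cover $x-y_m$. A staircase has at most $k$ items (Appendix A.1).
- A *pool* $P_\ell$ is a multiset of consumed items. There is one for each scale $\ell\in\{w,2w,4w,\dots\}$ below $8$. Its sampling rate is $q_\ell=pw/(2k\ell)$.

> **Algorithm 1: one epoch of `AUDIT`**
>
> Compute $\hat\theta$. Start with $M$ empty ladders and empty pools. Repeat the following for at most $T_0$ rounds.
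>
> 1. *Forced round.* If some $x\in\mathcal X_t$ is unfamiliar to some ladder, recommend $x$. Add it to that one ladder, as a rung if its cell is empty and as a link $(x,\rho(x))$ otherwise.
> 2. *Ordinary round.* Otherwise, build the staircase. For each $\ell$ and each $y_j$ with $\hat u(g_t)-\hat u(y_j)\le\ell$, assign probability $q_\ell$ to the action "recommend $y_j$ and add it to $P_\ell$". These probabilities sum to at most $p$. With the remaining probability, recommend $g_t$.
> 3. In either case, apply the questioning rule. If it shrinks $K$, end the epoch.

Each pool and each set of rungs is kept sorted by score, with ties broken by arrival time. Two entries whose ranks differ by $D$ form a pair of *weight* $1/D$.

*Retrospective rule.* Take $M=1$. There are $O(\log T)$ *sources* of random pairs. One draws a link uniformly. The others draw a pair from the rungs, or from one pool, with probability proportional to its weight.

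For each source and each power of two $m\in[1,T]$ there is a *tester*, and the testers take turns, one per round. A tester draws a pair from the current state of its source, asks about it for $m$ turns, and starts again. It passes while its source has no pair.

If $a$ beats $b$ more than $m/2+\sqrt{\lambda m}$ times in a completed test, the tester *declares* $a$ the winner. Put
$$s(a,b)=\big(\hat u(a)-\hat u(b)\big)_++\eta .$$
The algorithm then computes $\max_{\theta\in K}\langle a-b,\theta\rangle$ from below, to accuracy $\eta$. If the result is at least $(L-1)s(a,b)$, it replaces $K$ by $K\cap\{\theta:\langle a-b,\theta\rangle\ge-\eta\}$.

*History-constrained rule.* If $x_t$ creates a link, ask about that link. If $x_t$ joins a pool or a set of rungs, choose at most one other entry of that set and compare it with $x_t$. Each entry at rank distance $D$ is chosen with probability $1/(HD)$.

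Questions can no longer be repeated at will, so evidence is aggregated across pairs. Fix an $\eta/8$-net $\mathcal N$ of the ball of radius $2$, of size $T^{O(d)}$, and let $[\theta]$ be a net point nearest to $\theta$. For $\theta',\theta''\in\mathcal N$ and a power of two $\gamma\in[\eta,1]$, let $A(\theta',\theta'',\gamma)$ consist of this epoch's questions that can be oriented as $(a,b)$ with
$$\langle a-b,\theta'\rangle\ge\gamma,\qquad\langle a-b,\theta''\rangle<-\eta/2 .$$
Call $\theta''$ *refuted* if, in some such set $A$, the item $a$ has won more than $|A|/2+\sqrt{\lambda d|A|}$ times. Let $K'$ be the closed convex hull of the points $\theta\in K$ for which $[\theta]$ is not refuted. Replace $K$ by $K'$ as soon as $\operatorname{vol}K'\le\frac{13}{14}\operatorname{vol}K$.

## 3 Main Result

**Theorem 1 (Retrospective protocol).** There is a choice of $w,p$, depending only on $d$ and $T$, with the following property. For every $\sigma\ge0$ and every $\sigma$-reliable user, with probability at least $1-\delta$, `AUDIT` has regret
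$$R_T=\tilde O\Big(\sigma d\sqrt T+\min\big\{d\sqrt T,\ d^3T^{1/3}\big\}\Big).$$
Its running time is polynomial in $d$, $T$, $\max_t|\mathcal X_t|$ and $\log(1/\delta)$.

**Theorem 2 (History-constrained protocol).** Given $\sigma\ge0$, there is a choice of $w,p,M$ such that, for every $\sigma$-reliable user, with probability at least $1-\delta$, `AUDIT` has regret
$$R_T=\tilde O\Big(d^6\big((\sigma T)^{2/3}+T^{1/3}\big)\Big).$$

**Theorem 3 (Lower bounds).** Over $\sigma$-reliable users and context sequences fixed in advance, the worst-case expected regret of any algorithm is at least an absolute constant times each of the following:

- (a) $\min\{T,\sigma d\sqrt T\}$ in all three protocols, even for a known Bradley–Terry link;
- (b) $T^{1/3}$ in all three protocols, if $d\ge2$;
- (c) $\min\{T,(\sigma T)^{2/3}\}$ in the history-constrained and concurrent protocols, if $d\ge1+64\ln(8T)$;
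- (d) $\sqrt T$ in the concurrent protocol, if $d\ge1+64\ln(8T)$.

Together with $R_T\le2T$, Theorem 1 is thus optimal in all of $\sigma,d,T$, up to logarithms, whenever $\sigma\ge\min\{1,d^2T^{-1/6}\}$.

For comparison, [1] assumes a known link with slope at least $\kappa$. For items in the unit ball, it obtains $\tilde O\big(d\sqrt T/(\kappa\sqrt{\lambda_{\min}(\Sigma)})\big)$, where $\Sigma$ is the covariance of item differences and $\lambda_{\min}(\Sigma)\le2/d$. Such a user is $1/(5\kappa)$-reliable. With retrospective questions, Theorem 1 gives $\tilde O(d\sqrt T/\kappa)$ without knowledge of the link and without any distributional assumption on the contexts.

For a Bradley–Terry user with $\|\theta^*\|_2\le B$, rescaling gives $\tilde O(d\sqrt T+Bd^3T^{1/3})$. The concurrent bounds of [5, 6] contain an additive term exponential in $B$.

### 3.1 Excess and Inversions

The analysis rests on one quantity, which measures how badly a pair contradicts the scores. The lemmas of this subsection are proved in the appendix. For large $C_0$, the events in Lemma 5 and in Lemma 6 or 7 hold together, in all epochs, with probability at least $1-\delta$. We work on this event.

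**Definition 2 (Excess).** Within an epoch, let
$$\operatorname{ex}(a,b)=u(a)-u(b)-L\big(\hat u(a)-\hat u(b)\big)_+ .$$
The excess of an unordered pair is the larger of its two values.

A pair has positive excess if the scores order it wrongly, or if they understate its gap by a factor of more than $L$. The condition $\operatorname{ex}(a,b)\ge L\eta$ is equivalent to $u(a)-u(b)\ge Ls(a,b)$. When $\theta^*\in K$, the next lemma therefore applies to every such pair.

**Lemma 1 (Cuts).** If $\max_{\theta\in K}\langle a-b,\theta\rangle\ge(L-1)s(a,b)$, then at least $1/7$ of the volume of $K$ satisfies $\langle a-b,\theta\rangle<-\eta$.

**Lemma 2 (Regret forces inversions).** In each ordinary round $t$, there are a power of two $\epsilon\in[1/T,2]$ and $n_t\ge0$ disjoint pairs $(y,y')$ of staircase items such that each pair satisfies
$$\hat u(y)\ge\hat u(y')\ge\hat u(x_t^*),\qquad u(y')\ge u(y)+\epsilon,$$
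and
$$u(x_t^*)-u(g_t)\lesssim\epsilon\sqrt{n_t}+\sqrt d/T .$$

These pairs are determined before the round's random choice. The *type* of the round is $(\ell,\epsilon)$, where $\ell$ is the smallest scale that is at least $\hat u(g_t)-\hat u(x_t^*)$. There are $O(\log^2T)$ types.

**Lemma 3 (Sortedness test).** If a pool or a set of rungs contains $m$ disjoint pairs of excess at least $\epsilon>0$, then its pairs of excess at least $\epsilon/2$ have total weight at least $m/2$. The weight of all its pairs is at most $H$ times its size.

The ladders play the role that rich history plays in [1]. They ensure that a large contradiction among offered items is also visible among consumed ones. Let $G_t\in[0,2]$ be the largest $\operatorname{ex}(a,b)$ over items $a,b$ offered in this epoch's ordinary rounds up to and including $t$. Put $G_0=9\sqrt k\,Lw$.

**Lemma 4 (Ladders).** An epoch has $\lesssim M(d+1/w)$ forced rounds. If $G_t>G\ge G_0$ in an ordinary round $t$, then every ladder already contains a link or a pair of rungs with excess above $G/(9\sqrt k)$.

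Fix a number $G\ge\min\{2,G_0\}$, used only in the analysis. An ordinary round is *early* if $G_t\le G$, and *late* otherwise. Early rounds precede late ones. An early round with $n_t>0$ has $\epsilon\le G$. For a fixed type, let $N(t)$ be the sum of $n_s$ over this epoch's rounds $s\le t$ of that type.

**Lemma 5 (Inversions survive pooling).** We have $|P_\ell|\lesssim kq_\ell T_0$. For each type $(\ell,\epsilon)$, after the recommendation in an early round $t$, the pool $P_\ell$ contains at least
$$\frac{q_\ell N(t)}4-\frac{128\lambda G}{\ell\epsilon}$$
disjoint pairs of excess at least $\epsilon/4$.

The last two lemmas describe how quickly the questioning rules react.

**Lemma 6 (Retrospective rule).** There are $\lesssim d$ epochs. Suppose that from round $t$ to the end of its epoch, some source gives probability at least $\beta$ to pairs of excess at least $\epsilon$, where $\epsilon\ge L\eta$. Then the epoch has $\lesssim1/(\beta\phi(\epsilon)^2)$ rounds left, counting round $t$.

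**Lemma 7 (History-constrained rule).** There are $\lesssim d$ epochs. For every $\epsilon\ge L\eta$, each epoch contains $O(\lambda d^2/\phi(\epsilon)^2)$ questions about pairs of excess at least $\epsilon$.

### 3.2 Proof of Main Theorems

Both proofs start from the same decomposition of the regret $R$ of one epoch. A forced round costs at most $2$. In an ordinary round, the greedy regret is $\operatorname{ex}(x_t^*,g_t)\le G_t$. Recommending $y$ for the pool $P_\ell$ adds
$$u(g_t)-u(y)\le\min\{2,L\ell+G_t\}\le G\ell/w+G_t,$$
because $G\ge2$ or $G\ge Lw$. In an early round, this is at most $2G\ell/w$. By Lemma 5, $|P_\ell|\,G\ell/w\lesssim GpT_0$. Applying Lemma 2 in the early rounds gives
$$R\lesssim M(d+1/w)+GpT_0+\sum_{t\text{ late}}G_t+\max_{\ell,\ \epsilon\le G}\epsilon S_{\ell,\epsilon},\tag{1}$$
where $S_{\ell,\epsilon}$ is the sum of $\sqrt{n_t}$ over the early rounds of type $(\ell,\epsilon)$.

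**Proof of Theorem 1.** If $T<d^2$, the bound follows from $R_T\le2T$. Otherwise set
$$w=\begin{cases}1,&T<d^{12},\\(d^2/T)^{1/3},&T\ge d^{12},\end{cases}\qquad p=\frac d{\sqrt{Tw}} .$$
Then $p\le1$ and $pwT\ge d$. Also $GpT_0\lesssim G\sqrt{T/w}$.

*Early rounds.* Fix a type, let $\tau$ be the last round of the epoch, and put $U=1024\lambda G/(\ell\epsilon q_\ell)$. Since $\sqrt{n_t}\le n_t$, the rounds with $N(t)\le U$ contribute at most $U$ to $S_{\ell,\epsilon}$.

If $N(t)>U$, then from round $t$ onwards $P_\ell$ contains at least $q_\ell N(t)/8$ disjoint pairs of excess at least $\epsilon/4$. Its size is $\lesssim q_\ell T$ throughout the epoch. By Lemma 3, its source gives probability $\gtrsim N(t)/T$ to pairs of excess at least $\epsilon/8\ge L\eta$. Lemma 6 yields
$$N(t)\,(\tau-t+1)\lesssim T/\phi(\epsilon)^2.\tag{2}$$

Group these rounds by the integer $i$ with $2^i\le\tau-t+1<2^{i+1}$. Group $i$ has at most $2^i$ rounds. By (2) at its last round, its values $n_t$ sum to $\lesssim T/(2^i\phi(\epsilon)^2)$. By Cauchy–Schwarz, the group contributes $\lesssim\sqrt T/\phi(\epsilon)$ to $S_{\ell,\epsilon}$. There are $O(\log T)$ groups, so
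$$\epsilon S_{\ell,\epsilon}\lesssim\frac{dG}{pw}+(\sigma+\epsilon)\sqrt T\lesssim G\sqrt{T/w}+\sigma\sqrt T.\tag{3}$$

*Late rounds.* There are none if $G\ge2$. Otherwise $G\ge G_0$, and we consider each $G'=2^iG<2$ with $i\ge0$. Once $G_t>G'$, Lemmas 4 and 3 show that the link source or the rung source gives probability $\gtrsim1/(d+1/w)$ to pairs of excess at least $G'/(18\sqrt k)\ge L\eta$. This remains true until the epoch ends.

By Lemma 6, the number of rounds with $G'<G_t\le2G'$ is $\lesssim(d+1/w)(1+d\sigma^2/G'^2)$. Multiplying by $2G'$ and summing over $i$ gives
$$\sum_{t\text{ late}}G_t\lesssim(d+1/w)\big(1+d\sigma^2/G\big).\tag{4}$$

*Choice of $G$.* If $T<d^{12}$, take $G=2$. Then (1) and (3) give $R\lesssim(1+\sigma)\sqrt T$.

If $T\ge d^{12}$, then $d\le1/w\le T^{1/3}$. Take $G=G_0+\sigma\sqrt w$. We have
$$G\sqrt{T/w}\lesssim d^{3/2}\sqrt{Tw}+\sigma\sqrt T=d^{11/6}T^{1/3}+\sigma\sqrt T,$$
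$$\frac{d\sigma^2}{wG}\le\frac{d\sigma}{w^{3/2}}=\sigma\sqrt T .$$
So (1), (3) and (4) give $R\lesssim\sigma\sqrt T+d^2T^{1/3}$. In both cases, summing over the $\lesssim d$ epochs proves the regret bound.

Finally, $K$ is a ball intersected with $\lesssim d$ halfspaces, and it contains a ball of radius $\eta/2$ (Appendix A.3). An approximate centroid can therefore be found in randomized polynomial time by sampling [16], and we absorb the failure probability into $\delta$. The remaining steps are sorting, linear algebra and approximate convex optimization. ∎

**Proof of Theorem 2.** Let $\Gamma=(\sigma T)^{2/3}+T^{1/3}$. We may assume $d\le\Gamma\le T$, since otherwise $T\le d^2\Gamma$. For a large absolute constant $C_1$, set
$$w=\min\{1,\Gamma^2/T\},\qquad p=\frac\Gamma{wT},\qquad M=\Big\lceil\frac{C_1H\lambda d^2}{\phi(Lw)^2}\Big\rceil,\qquad G=G_0 .$$
Then $pwT=\Gamma\ge d$ and $M\lesssim d^2+\sigma^2/w^2$. From $T\le\Gamma^3$ and $\sigma^2T^2\le\Gamma^3$ we get
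$$1\le1/p\le\Gamma,\qquad1/w\le\Gamma,\qquad\sigma^2/w^3\le\Gamma.\tag{5}$$

Rank distances only grow as entries arrive. So a pair whose current weight is $1/D$ had conditional probability at least $1/(HD)$ of being asked when its later entry arrived.

Suppose there is a late round. By Lemmas 4 and 3, the conditional probabilities of asking about a pair of excess at least $Lw/2$ have summed to at least $1/(2H)$ for each of the $M$ ladders. By inequality (7) of Appendix A.1, at least $M/(4H)-\lambda$ such questions were asked. For large $C_1$, this contradicts Lemma 7. Hence no round is late.

Fix a type with $\epsilon\le G$, and let $N$ be the final value of $N(t)$. Apply the same argument to $P_\ell$, with excess threshold $\epsilon/8$. It shows that the pool contains $\lesssim d^2/\phi(\epsilon)^2$ disjoint pairs of excess at least $\epsilon/4$. Lemma 5 then gives
$$N\lesssim\frac d{pw}\Big(\frac G\epsilon+d^2+\frac{d^2\sigma^2}{\epsilon^2}\Big).$$
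We have $S_{\ell,\epsilon}\le\min\{N,\sqrt{T_0N}\}$, and the right side is increasing and subadditive in $N$. Use its first branch for the first two terms and its second branch for the last term:
$$\epsilon S_{\ell,\epsilon}\lesssim\frac{d^3G}{pw}+d\sigma\sqrt{\frac T{pw}}\lesssim\frac{d^{9/2}}p+\frac{d\sigma T}{\sqrt\Gamma}\lesssim d^{9/2}\Gamma .$$
By (5), $M(d+1/w)\lesssim d^3\Gamma$. Also $GpT_0\lesssim\sqrt d\,\Gamma$. Thus (1) gives $R\lesssim d^{9/2}\Gamma$, and there are $\lesssim d$ epochs. ∎

## 4 Lower Bounds

We now prove Theorem 3. Let $F(v)=1/(1+e^{-v})$. A Bradley–Terry user chooses $a$ over $b$ with probability $F((u(a)-u(b))/\sigma)$. Since $F'\le1/4$, the KL divergence between coins with biases $F(v)$ and $F(v')$ is at most $(v-v')^2/8$. Parts (a) and (c) are vacuous when $\sigma=0$. In all the instances below, ties are answered by a fair coin.

**Proof of (a).** We use the standard hypercube construction. Let every context set be $\{\pm1/\sqrt d\}^d$, and draw $\theta^*$ uniformly from $\{\pm h\}^d$, where
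$$h=\min\Big\{\frac1{\sqrt d},\ \frac\sigma2\sqrt{\frac dT}\Big\}.$$
Flipping one coordinate of $\theta^*$ changes any utility difference by at most $4h/\sqrt d$. The two resulting transcripts have KL divergence at most $2Th^2/(d\sigma^2)\le1/2$. By Pinsker's inequality, each coordinate of each recommendation has the wrong sign with probability at least $1/4$. A wrong sign costs $2h/\sqrt d$, so the expected regret is at least $Th\sqrt d/2$. ∎

**Proof of (b).** The user never errs, and we use two coordinates. Let $n=\lfloor T^{1/3}\rfloor$. There are $n$ blocks of $n^2$ rounds, and any remaining rounds offer only the item $0$. Block $i$ offers $\{0,a_i\}$, where $a_i=\frac12(-1,i/n)$. Consider
$$\theta_0=\tfrac12\big(1,\tfrac12\big),\qquad\theta_j=\tfrac12\Big(\frac{j-1/2}n,\,1\Big)\quad(1\le j\le n).$$
Under $\theta_0$, every $a_i$ has utility at most $-1/8$. Under $\theta_j$, we have $u(a_i)=(i-j+1/2)/(4n)$. Both parameters give $u(a_1)<\dots<u(a_{j-1})<0$. Their transcripts therefore agree through block $j$ until $a_j$ is recommended.

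Let $\pi_j$ be the probability under $\theta_0$ that $a_j$ is ever recommended. If every $\pi_j\ge1/2$, the expected regret under $\theta_0$ is at least $n/32$. If some $\pi_j<1/2$, the expected regret under $\theta_j$ is at least $\frac12\cdot n^2/(8n)=n/16$. ∎

**Proof of (c).** Two random normalized sign vectors in $\mathbb R^{d-1}$ have inner product above $1/4$ with probability at most $e^{-(d-1)/32}\le(8T)^{-2}$. So there are unit vectors $v_1,\dots,v_{8T}$ with all pairwise inner products at most $1/4$. Let $h=\min\{1,(\sigma^2/T)^{1/3}\}$, and define
$$a_i=\tfrac12(-1,hv_i),\qquad\theta_0=(1,0),\qquad\theta_j=\tfrac12(h/2,v_j).$$
Every round offers $0$ and all the $a_i$. Under $\theta_0$, each $a_i$ has utility $-1/2$. Under $\theta_j$, we have $u(a_j)=h/8$, every other $a_i$ has negative utility, and $|u(a_i)-u(a_{i'})|\le h/2$.

The user answers questions involving $0$ without error, and all other questions by the Bradley–Terry rule. This user is $\sigma$-reliable. Let $\mathbb P_j$ be the law of the transcript under $\theta_j$. Let $\mathbb Q_j$ be the law when we modify this user so that $0$ also beats $a_j$. The two laws agree until $a_j$ is first recommended.

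Suppose the expected regret under $\theta_0$ is at most $hT$, which is at most $\sigma^2/h^2$. The laws $\mathbb P_0$ and $\mathbb Q_j$ differ only on questions between two of the $a_i$. Each such question contributes divergence at most $h^2/(32\sigma^2)$. In the two protocols considered, it also requires recommending from among the $a_i$ in that round, which costs $1/2$ under $\theta_0$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb Q_j)\le1/16$, and the total variation distance is below $1/4$.

At most $2T$ items are ever recommended, so some $a_j$ is recommended with $\mathbb P_0$-probability at most $1/4$. With probability at least $1/2$, this item is never recommended under $\mathbb Q_j$, and the same then holds under $\mathbb P_j$. The expected regret under $\theta_j$ is thus at least $hT/16$. Finally, $hT=\min\{T,(\sigma T)^{2/3}\}$. ∎

This instance explains the gap between the two recycling protocols. A retrospective platform pays for a few of the $a_i$ once and then compares them as often as it needs. A history-constrained platform pays again for every such comparison.

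**Proof of (d).** Use the vectors of (c) with $h=1$ and a user who never errs. Take $n=\lfloor\sqrt T\rfloor$ blocks of $n$ rounds, with block $i$ offering $\{0,a_i\}$ and any remaining rounds offering only $0$. A concurrent platform can compare $a_i$ only with $0$ or with itself. So the transcripts under $\theta_0$ and $\theta_j$ agree until $a_j$ is recommended. The dichotomy in (b) gives expected regret at least $n/16$. ∎

## 5 Discussion

**Summary.** Once any two consumed items can be compared, knowing the user's choice model is worth at most a logarithmic factor in the minimax regret, provided $\sigma\ge\min\{1,d^2T^{-1/6}\}$. If each question must include the current item, the absence of a choice model raises the rate for noisy users from $\sqrt T$ to $T^{2/3}$. For users who never err, both forms of recycling attain $T^{1/3}$ with polynomial dependence on the dimension, which concurrent duels cannot do.

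**Dimension and Computation.** We have not determined the optimal power of $d$ in the $T^{1/3}$ term or in Theorem 2. The history-constrained algorithm also needs $\sigma$ and uses a net of exponential size. For the concurrent protocol, we prove only lower bounds.

**Choice Model.** Definition 1 permits dependence on the pair and on the past, but every answer must retain a conditional advantage. It excludes a user who always repeats an earlier mistake. The value of history under such persistent errors remains open.

## A Remaining Proofs

### A.1 Basic Geometric and Concentration Results

**Covering.** Let $V=\eta^2I+\sum_jz_jz_j^\top$. Given $v$, put $\alpha_j=z_j^\top V^{-1}v$ and $\xi=\eta^2V^{-1}v$. Then $\|\alpha\|_2^2+\|\xi\|_2^2/\eta^2=v^\top V^{-1}v$. So a covered vector has a representation
$$v=\sum_j\alpha_jz_j+\xi,\qquad\|\alpha\|_2\le1,\qquad\|\xi\|_2\le\eta.\tag{6}$$
A covered vector stays covered as the list grows.

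Appending an uncovered vector at least doubles $\det V$. As in [17], a list of $m$ vectors of norm at most $2$ built in this way satisfies $2^m\le(1+4m/(d\eta^2))^d$. Thus $m=O(d\log(1/\eta))$, and $m<k$ for large $C_0$. In particular, a staircase has at most $k$ items and a ladder has at most $k$ links.

**Counting.** Let $I_s$ be adapted indicators with conditional means $\pi_s$. Both $\exp\sum_s(\pi_s/2-I_s)$ and $\exp\sum_s(I_s-2\pi_s)$ are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\lambda}$, every $t$ satisfies
$$\frac12\sum_{s\le t}\pi_s-\lambda\le\sum_{s\le t}I_s\le2\sum_{s\le t}\pi_s+\lambda.\tag{7}$$
We apply (7) to $T^{O(1)}$ sequences, each indexed by a starting round and by a tester or by values from fixed grids. A union bound covers all of them, including those in the proof of Theorem 2.

**Proof of Lemma 1.** Let $Y=\langle a-b,\theta\rangle$ for $\theta$ uniform on $K$, with mean $\mu$ and standard deviation $\varsigma$. We use three standard facts about convex bodies:

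- $\max Y\le\mu+(d+1)\varsigma$ [18, Theorem 4.1];
- $\mathbb P(Y\le\mu)\ge1/e$ [19, Lemma 5.4];
- the density of $Y$ is at most $1/\varsigma$ [19, Lemma 5.5].

Write $s=s(a,b)$. The choice of $\hat\theta$ gives $\mu+\eta\le s+\varsigma/10$. Hence $(L-1)s\le s+(d+1.1)\varsigma$, and
$$\frac s\varsigma\le\frac{d+1.1}{20d-2}\le0.12 .$$
So $\mu+\eta\le0.22\,\varsigma$, and $\mathbb P(Y<-\eta)\ge1/e-0.22>1/7$. ∎

### A.2 Proofs on Inversions

**Proof of Lemma 2.** Let $y_1,\dots,y_m$ be the staircase just after $x_t^*$ is scanned, and put $u_j=u(y_j)$. All these items have score at least $\hat u(x_t^*)$. The vector $x_t^*-y_m$ is either zero or covered by the steps $y_{j+1}-y_j$. By (6),
$$u(x_t^*)-u(g_t)\le\sum_{j<m}(1+\alpha_j)(u_{j+1}-u_j)+\eta,\qquad\|\alpha\|_2\le1.\tag{8}$$

For each power of two $\epsilon\in[1/T,2]$, choose a maximal family $\mathcal M_\epsilon$ of disjoint index pairs $i<j$ with $u_j-u_i\ge\epsilon$. Let $e_j$ be twice the largest $\epsilon$ for which $j$ occurs in $\mathcal M_\epsilon$, or $2/T$ if there is none. Then
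$$u_j-u_i\le e_i+e_j\qquad\text{for all }i<j.$$
This is clear if the left side is below $2/T$. Otherwise it lies in $[\epsilon,2\epsilon)$ for one of our $\epsilon$, and maximality puts $i$ or $j$ in $\mathcal M_\epsilon$.

It follows that $f_j=\min_{i\le j}(u_i+e_i)$ is nonincreasing, and that $h_j=u_j-f_j$ satisfies $|h_j|\le e_j$. Substitute $u_j=f_j+h_j$ into (8). The contribution of $f$ is nonpositive, since $1+\alpha_j\ge0$. The contribution of $h$ is
$$h_m-h_1+\sum_{j<m}\alpha_j(h_{j+1}-h_j)\le4\|e\|_2 .$$
Finally,
$$\|e\|_2\le\frac{2\sqrt k}T+\sum_\epsilon2\epsilon\sqrt{2|\mathcal M_\epsilon|}.$$
Choose the $\epsilon$ with the largest summand, and let $n_t=|\mathcal M_\epsilon|$. ∎

**Proof of Lemma 3.** Suppose $\operatorname{ex}(a,b)\ge\epsilon$ and the ranks of $a$ and $b$ differ by $D$. For each of the $D-1$ entries $c$ between them, the score of $c$ lies between their scores. Hence
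$$\operatorname{ex}(a,b)=\operatorname{ex}(a,c)+\operatorname{ex}(c,b),$$
and one of the two terms is at least $\epsilon/2$. Including $(a,b)$ itself, we obtain $D$ pairs of excess at least $\epsilon/2$. Each has weight at least $1/D$ and contains $a$ or $b$. When we sum over the $m$ disjoint pairs, no pair is counted more than twice. The bound on the weight of all pairs follows from the harmonic sum. ∎

**Proof of Lemma 4.** A ladder has at most $4/w+2$ rungs and $k$ links, which bounds the number of forced rounds.

Let $E=G/(9\sqrt k)$, so that $E\ge Lw\ge\eta$. Suppose all links and all pairs of rungs in some ladder have excess at most $E$. The two ends of a link share a cell, so their utilities differ by at most $Lw+E\le2E$. By (6), every familiar item satisfies
$$|u(x)-u(\rho(x))|\le2\sqrt kE+\eta .$$
All items offered so far in ordinary rounds are familiar. Any two of them therefore satisfy
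$$\operatorname{ex}(a,b)\le\operatorname{ex}(\rho(a),\rho(b))+2(2\sqrt kE+\eta)+2Lw\le9\sqrt kE=G .$$
This contradicts $G_t>G$. ∎

**Proof of Lemma 5.** A round adds an item to $P_\ell$ with probability at most $kq_\ell$. Also $kq_\ell T_0\ge pwT/(16d)\ge1/16$. The size bound follows from (7).

Fix a type, and consider the $N(t)$ pairs supplied by Lemma 2. All of them come from early rounds. We may assume $N(t)>0$, so that $\epsilon\le G$. Assign the pair $(y,y')$ to the *class* $\mu$, where $\mu$ is the least multiple of $\epsilon/2$ with $\mu\ge u(y)$. Then
$$u(y)\le\mu,\qquad u(y')\ge\mu+\epsilon/2 .$$

*Step 1: a class with $N_\mu$ pairs yields at least $q_\ell N_\mu/4-\lambda$ disjoint pairs in the pool.* Round the scores of the first members $y$ down to multiples of $\eta$, and let $\nu$ be a median among the rounded values. At least $N_\mu/2$ first members have score at least $\nu$. At least $N_\mu/2$ second members have score below $\nu+\eta$, because $\hat u(y')\le\hat u(y)$.

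Each of these items enters $P_\ell$ in its round with conditional probability $q_\ell$. Items from the same round are distinct, so their probabilities add. Inequality (7) holds simultaneously for all grid values of $\mu$ and $\nu$. It shows that at least $q_\ell N_\mu/4-\lambda$ items of each kind enter the pool.

Any pooled $y$ of the first kind and any pooled $y'$ of the second kind satisfy
$$\operatorname{ex}(y',y)\ge\epsilon/2-L\eta\ge\epsilon/4,$$
whichever rounds they came from. Match them arbitrarily. Different classes use different pool entries.

*Step 2: at most $128G/(\ell\epsilon)$ classes occur.* Utilities lie in $[-1,1]$, so there are at most $8/\epsilon$ classes in total. Since $G\ge w$, this settles the case $\ell=w$.

If $\ell>w$, then in each round $s$ of this type, the interval $[\hat u(x_s^*),\hat u(g_s)]$ has length above $\ell/2$. It contains a multiple $b$ of $\ell/2$, and there are at most $16/\ell$ choices of $b$. Two early rounds $s,s'$ with the same $b$ have $\hat u(x_s^*)\le b\le\hat u(g_{s'})$. Hence
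$$u(g_s)\le u(x_s^*)\le u(g_{s'})+G .$$
The greedy utilities of all rounds with this $b$ thus lie in an interval of length $G$.

A paired item $y$ in round $s$ has its score between those of $x_s^*$ and $g_s$. Therefore
$$u(g_s)-G\le u(x_s^*)-G\le u(y)\le u(g_s)+G .$$
For each $b$, all paired items have utilities in one interval of length $3G$. They occupy at most $6G/\epsilon+2\le8G/\epsilon$ classes. Summing Step 1 over all the classes proves the lemma. ∎

### A.3 Proofs for the Questioning Rules

**Proof of Lemma 6.** By the Azuma–Hoeffding inequality and a union bound, in every completed test the number of wins is within $\sqrt{\lambda m}$ of the sum of the conditional winning probabilities. So every declared winner $a$ satisfies $u(a)\ge u(b)$, and the ball of radius $\eta/2$ around $\theta^*$ stays in $K$.

By Lemma 1, every cut multiplies the volume of $K$ by at most $6/7$. There are therefore $O(d\log(1/\eta))$ cuts. At most $d$ epochs end by reaching length $T_0$, which proves the first claim.

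Call a pair *decisive* for a tester of length $m$ if it has excess at least $L\eta$ and its utility gap $\Delta$ satisfies $m\phi(\Delta)^2>4\lambda$. A completed test of such a pair declares the better item $a$ the winner. Since $\theta^*\in K$, the computed maximum is at least $Ls(a,b)-\eta\ge(L-1)s(a,b)$. The epoch then ends.

Let $m$ be the least power of two above $4\lambda/\phi(\epsilon)^2$. If $m>T$, the second claim is trivial. Otherwise, consider the tester of length $m$ for the given source. Each of its draws from round $t$ onwards is decisive with conditional probability at least $\beta$. By (7), one of its first $\lfloor2\lambda/\beta\rfloor+1$ such draws is decisive, unless the epoch ends sooner. Including the test already in progress, these tests take at most $m(2\lambda/\beta+2)$ turns. The tester has a turn every $O(\log^2T)$ rounds. ∎

**Proof of Lemma 7.** Whether a question belongs to $A(\theta',\theta'',\gamma)$ is determined before it is answered. Apply the Azuma–Hoeffding inequality to the first $n$ questions of each such set. Take a union bound over $n$, the epoch and the $T^{O(d)}$ triples. It follows that the number of wins in every $A$ is always within $\sqrt{\lambda d|A|}$ of the sum of the conditional winning probabilities.

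Let $\|\theta-\theta^*\|_2\le\eta/8$. Then $\langle a-b,[\theta]\rangle<-\eta/2$ implies $u(a)<u(b)$, so $[\theta]$ is never refuted. A ball of radius $\eta/8$ around $\theta^*$ therefore stays in $K$. The volume argument of Lemma 6 again gives $\lesssim d$ epochs.

Fix $\epsilon\in[L\eta,2]$ and a power of two $\gamma\in(\epsilon/4,\epsilon/2]$. Let $\mathcal F$ be the questions asked so far in this epoch about pairs of excess at least $\epsilon$, oriented so that $\operatorname{ex}(a,b)\ge\epsilon$. Say that $\theta$ *errs* on such a question if $\langle a-b,\theta\rangle<-\eta$.

Every question of $\mathcal F$ on which $\theta$ errs belongs to $A=A([\theta^*],[\theta],\gamma)$. Every question in $A$ has true gap at least $\gamma-\eta/4\ge\epsilon/8$. If $[\theta]$ is not refuted, it follows that $|A|\phi(\epsilon/8)\le2\sqrt{\lambda d|A|}$. So $\theta$ errs on at most
$$Q=4\lambda d/\phi(\epsilon/8)^2$$
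questions of $\mathcal F$.

A convex combination errs only where one of its constituents errs. By Carathéodory's theorem, each point in the convex hull of the unrefuted points errs at most $(d+1)Q$ times. Erring is an open condition, so the same bound holds on the closure $K'$.

By Lemma 1, a uniform point of $K$ errs on each question of $\mathcal F$ with probability at least $1/7$. It therefore errs on at least $|\mathcal F|/14$ of them with probability at least $1/14$. As soon as $|\mathcal F|>14(d+1)Q$, all such points lie outside $K'$, and the epoch ends. Thus $|\mathcal F|\le14(d+1)Q+1$ throughout the epoch. ∎
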